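\documentclass[12pt,a4paper]{article}
\usepackage{latexsym,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^\top}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\cop}{\alpha_{Q_C}^{\rm cop}}
\newcommand{\nest}{\alpha_C^{\rm Nest}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\trace}{trace}

\begin{document}

{\Large\raggedright A short proof that the copositive bound dominates
Nesterov's bound over the $\ell^1$-ball\par}
\medskip
\noindent\rule{\textwidth}{0.75pt}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\normalsize\noindent
Bomze, Frommlet and Rubey proved that, for the minimum of a quadratic form
over the $\ell^1$-ball, the copositive bound is never worse and sometimes
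better than Nesterov's SDP bound. This note gives a shorter proof. A Lagrange
multiplier for Nesterov's problem is already a certificate for the copositive
bound, because no entry of a positive-semidefinite matrix exceeds its largest
diagonal entry in modulus. The same kind of certificate shows, without
numerical computation, that the inequality can be strict in every dimension
$n\ge3$.
\end{abstract}

\rule{\textwidth}{0.75pt}

\section{Introduction}

Let $B_1=\{y\in\R^n:\sum_i|y_i|\le1\}$ be the $\ell^1$-ball and
$\Delta^m=\{x\in\R^m_+:\sum_ix_i=1\}$ the standard simplex. We write
$e_1,\dots,e_n$ for the coordinate vectors of $\R^n$ and $e$ for their sum.
For a symmetric $n\times n$ matrix $C$, we are concerned with two semidefinite
programming (SDP) bounds on
$$\alpha^*=\min\{y\T Cy:y\in B_1\}\,.$$
The first is due to Nesterov \cite[p.~387]{NWY}. For the second, Bomze,
Frommlet and Rubey \cite{BFR} pass to a Standard Quadratic Optimization
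Problem (StQP) over $\Delta^{2n}$ and apply the copositive relaxation of
\cite{BdK}. Their main result, Theorem~4.1 of \cite{BFR}, says that the second
bound dominates the first. They dualize the copositive relaxation and map its
feasible points to feasible points of Nesterov's problem, using a lemma on
sign changes in block matrices and on weighted graph Laplacians.

Another proof results from combining two theorems on the d.c.\
(difference-of-convex) bounds of \cite{Bo}. Xia \cite{Xia} identifies
Nesterov's bound with the optimal d.c.\ bound for the StQP, and Anstreicher
and Burer \cite{AB} show that the copositive bound dominates the latter. Their
SDP description of the optimal d.c.\ bound contains the same Laplacian.

We instead compare the maximization forms of the two bounds. Both forms are
displayed in \cite[Section~4]{BFR}, where the authors remark that it is not
evident how to compare them directly. It turns out that one identity,
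(\ref{key}) below, suffices. Its ingredients are known. The dual of Nesterov's
problem goes back to \cite{NWY}. Splitting a quadratic form into a convex part
and a part controlled by its diagonal is the idea behind d.c.\ bounds
\cite{Bo,AB}, and Bomze, Locatelli and Tardella \cite{BLT} use decompositions
of this kind systematically to compare StQP bounds, including the copositive
one. Our point is that the splitting can be applied directly to the multiplier
of Nesterov's problem, so that neither a Laplacian nor an intermediate bound
is needed.

We first define the two bounds and recall the one textbook result we use. Then
we prove the theorem, including strictness. We close by relating the argument
to the minimization form used in \cite{BFR}.

\section{The StQP and the two SDP bounds}

Let $\PP$ and $\NN$ be the cones of symmetric matrices which are
positive-semidefinite and entrywise nonnegative, respectively. We write
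$A\succeq B$ for $A-B\in\PP$, and $A\bullet B=\trace(AB)$. {\em Nesterov's
bound} is
\begin{equation}\label{nest}
\nest=\min\{C\bullet W:\Diag(u)\succeq W\succeq O\,,\ u\in\Delta^n\}\,.
\end{equation}
It is finite, since the feasible set is nonempty and compact.

The matrix $V=[I_n,-I_n]$ maps $\Delta^{2n}$ onto $B_1$. Hence
$\alpha^*=\min\{x\T Q_Cx:x\in\Delta^{2n}\}$, where for any symmetric
$n\times n$ matrix $A$ we put
$$Q_A=V\T AV=\left[\begin{array}{rr}A&-A\\-A&A\end{array}\right].$$
With $E$ the all-ones matrix of order $2n$, the {\em copositive bound} is
\begin{equation}\label{cop}
\cop=\max\{\lambda:Q_C-\lambda E\in\PP+\NN\}\,.
\end{equation}
For feasible $\lambda$ and $x\in\Delta^{2n}$ we have
$x\T Q_Cx-\lambda=x\T(Q_C-\lambda E)x\ge0$, so $\cop\le\alpha^*$. Definitions
(\ref{nest}) and (\ref{cop}) are (11) and (6) of \cite{BFR}.

\section{Multipliers for semidefinite constraints}

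We use the Lagrange multiplier rule under Slater's condition, a standard
consequence of the separating hyperplane theorem; see
\cite[Section~8.3, Theorem~1]{Lu}.

\begin{prop}\label{lag}
Let $\Omega$ be a convex subset of a Euclidean space, $f$ a linear function,
and $G$ a linear map into the symmetric $n\times n$ matrices which is
positive-definite at some point of $\Omega$. If
$\mu=\inf\{f(z):z\in\Omega,\ G(z)\succeq O\}$ is finite, then there is an
$S\succeq O$ such that $f(z)-S\bullet G(z)\ge\mu$ for all $z\in\Omega$.
\end{prop}

\section{Dominance of the copositive bound\\ for the $\ell^1$-constrained
problem}

Both assertions of the theorem will come from the following observation.

\begin{lem}\label{cert}
If $S$ is symmetric, $C+S\succeq O$, and $|S_{ij}|\le s$ for all $i,j$, then
$\cop\ge-s$.
\end{lem}

\begin{proof}
We have
\begin{equation}\label{key}
Q_C+sE=V\T(C+S)V+(sE-Q_S)\,.
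\end{equation}
The first summand is in $\PP$. The second has entries $s\pm S_{ij}$, so it is
in $\NN$.
\end{proof}

\begin{thm}[Bomze, Frommlet and Rubey]\label{main}
Every symmetric $n\times n$ matrix $C$ satisfies $\nest\le\cop$. For each
$n\ge3$ there is a $C$ with $\nest<\cop=\alpha^*$.
\end{thm}

\begin{proof}
Apply Proposition~\ref{lag} to (\ref{nest}), with $\Omega=\PP\times\Delta^n$
and $G(W,u)=\Diag(u)-W$, which is positive-definite at $(O,e/n)$. Writing
$s=-\nest$, we obtain an $S\succeq O$ with
$$(C+S)\bullet W-\sum_iu_iS_{ii}\ge-s
\qquad\mbox{for all }W\succeq O,\ u\in\Delta^n\,.$$
Taking $W=t\,yy\T$ with $y\in\R^n$ and $t\to\infty$ gives $C+S\succeq O$.
Taking $(W,u)=(O,e_i)$ gives $S_{ii}\le s$, whence
$|S_{ij}|\le\sqrt{S_{ii}S_{jj}}\le s$. By Lemma~\ref{cert},
$\cop\ge-s=\nest$.

For strictness let $C=ee\T-2I_n$. All its entries are $\pm1$, so
Lemma~\ref{cert} with $S=-C$ gives $-1\le\cop\le\alpha^*\le C_{11}=-1$. On the
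other hand, $P=I_n-ee\T/n$ is an orthogonal projection, so $(W,u)=(P/n,e/n)$
is (\ref{nest})-feasible. As $Pe=0$ and $\trace P=n-1$, we get
$\nest\le C\bullet P/n=-2(n-1)/n<-1$.
\end{proof}

For $n=3$, reversing the sign of the third coordinate turns this matrix into
the instance of \cite{BFR}, for which the values $-4/3$ and $-1$ are stated
there without derivation.

The proof also shows why Nesterov's bound can be the weaker one. Its
multiplier $S$ has to be positive-semidefinite, whereas the copositive bound
only needs the entries of $S$ to be small. In the example, the certificate
$S=-C$ is indefinite.

\section{Relation to the minimization form}

Theorem~\ref{main} bounds a minimum from above by a maximum, and both the
proof in \cite{BFR} and ours use strong duality once to bridge the two. In
\cite{BFR} it serves to replace (\ref{cop}) by
\begin{equation}\label{dnn}
\min\{Q_C\bullet X:E\bullet X=1\,,\ X\in\PP\cap\NN\}\,,
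\end{equation}
after which a pair $(W,u)$ must be constructed from $X$ and two matrix
inequalities must be verified. When it is applied to (\ref{nest}) instead, all
that remains is (\ref{key}) and a $2\times2$ minor of $S$. Our proof covers
(\ref{dnn}) without a second appeal to duality, since the inner product of
(\ref{key}) with a feasible $X$ gives $Q_C\bullet X+s\ge0$.

A reader who takes (\ref{dnn}) as the definition and wants no duality at all
can use the dual counterpart of Lemma~\ref{cert} to shorten the argument of
\cite{BFR}. For feasible $X$ put $W=VXV\T\succeq O$, as in \cite{BFR}, so that
$C\bullet W=Q_C\bullet X$. Each entry of $X$ enters exactly one entry of $W$,
with coefficient $\pm1$. Therefore $\sum_{i,j}|W_{ij}|\le1$, and some
$u\in\Delta^n$ satisfies $u_i\ge\sum_j|W_{ij}|$ for all $i$. Then
$\Diag(u)-W$ is diagonally dominant with nonnegative diagonal, so $(W,u)$ is
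(\ref{nest})-feasible. The entrywise $\ell^1$-constraint on $W$ is the one
used for sparse principal component analysis in \cite{AEJL}; in that setting
it is compared with relaxations of type (\ref{dnn}) in \cite{Xia,XGH}.

\begin{thebibliography}{99}

\bibitem{AB} Anstreicher, K.M. and S. Burer (2005), ``D.C. versus copositive
bounds for standard QP,'' {\em J. Global Optim.} {\bf 33}, 299--312.

\bibitem{AEJL} d'Aspremont, A., L. El Ghaoui, M.I. Jordan, and G.R.G.
Lanckriet (2007), ``A direct formulation for sparse PCA using semidefinite
programming,'' {\em SIAM Review} {\bf 49}, 434--448.

\bibitem{Bo} Bomze, I.M. (2002), ``Branch-and-bound approaches to standard
quadratic optimization problems,'' {\em J. Global Optim.} {\bf 22}, 17--37.

\bibitem{BFR} Bomze, I.M., F. Frommlet, and M. Rubey (2005), ``Improving SDP
bounds for minimizing quadratic functions over the $\ell^1$-ball,''
arXiv:math/0503174. Journal version: {\em Optim. Lett.} {\bf 1} (2007),
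49--59. All references here are to the arXiv version.

\bibitem{BdK} Bomze, I.M. and E. de Klerk (2002), ``Solving standard quadratic
optimization problems via linear, semidefinite and copositive programming,''
{\em J. Global Optim.} {\bf 24}, 163--185.

\bibitem{BLT} Bomze, I.M., M. Locatelli, and F. Tardella (2008), ``New and old
bounds for standard quadratic optimization: dominance, equivalence and
incomparability,'' {\em Math. Program.} {\bf 115}, 31--64.

\bibitem{Lu} Luenberger, D.G. (1969), {\em Optimization by Vector Space
Methods}, Wiley, New York.

\bibitem{NWY} Nesterov, Y.E., H. Wolkowicz, and Y. Ye (2000), ``Semidefinite
programming relaxations of nonconvex quadratic optimization,'' in:
H. Wolkowicz, R. Saigal, and L. Vandenberghe (eds.), {\em Handbook of
Semidefinite Programming}, Kluwer, Dordrecht.

\bibitem{Xia} Xia, Y. (2013), ``New results on semidefinite bounds for
$\ell_1$-constrained nonconvex quadratic optimization,'' {\em RAIRO Oper.
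Res.} {\bf 47}, 285--297.

\bibitem{XGH} Xia, Y., Y.-J. Gong, and S.-N. Han (2015), ``A new semidefinite
relaxation for $\ell_1$-constrained quadratic optimization and extensions,''
{\em Numer. Algebra Control Optim.} {\bf 5}, 185--195.

\end{thebibliography}
\end{document}
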